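\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\mF{\mathcal{F}}
\def\mH{\mathcal{H}}
\def\mO{\mathcal{O}}
\def\md{\,\mathrm{d}}
\def\eps{\varepsilon}

\title{NUMERICAL SUPPORT AND NUMERICAL RANK OF\\ FREDHOLM CONVOLUTION MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial kernel of degree $M$ gives a Fredholm convolution operator of rank $M+1$ whose Legendre matrix is skew upper triangular. We determine how much of this triangle and of this rank can be numerically significant as $M\to\infty$, with the ratio $r$ of the output interval to the input interval fixed. For every such kernel the entries decay exponentially outside an ellipse inscribed in the triangle. The ellipse cannot be made smaller, and the worst-case rate of decay is found in closed form. For tolerances between $M^{-A}$ and $1-M^{-A}$, with $A$ fixed, the largest numerical rank over all kernels of degree at most $M$ is
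$\frac{2M}{\pi}\arccos\frac{\max(r,1)}{r+1}+\mO(\log^2M)$.
For $r=1$ this is a two-thirds law: asymptotically, at least a third of the nonzero eigenvalues are exponentially small whatever the kernel, and there are kernels for which the other two thirds have almost the same modulus. We also treat Gaussian random kernels and kernels that are analytic in a thin Bernstein ellipse.
\end{abstract}

\section{Introduction}
Spectral methods for convolution integrals and convolution equations replace the kernel by a polynomial and the operator by a structured matrix \cite{hale,ht,ldx,xl}. The structure is described by exact statements about zero entries and rank. In a computation, however, an entry or a singular value that is exponentially small is as good as zero. This paper asks what remains of the exact structure of a Fredholm convolution matrix when such quantities are discarded.

We use the setting of Liu, Deng, and Xu \cite{ldx}. Fix $r>0$, let $f$ be a real or complex polynomial of degree at most $M$, where $M\ge1$, and write $\|f\|$ for its maximum modulus on $[-(r+1),r+1]$. The operator
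\[
\mF_f[g](x)=\int_{-1}^1f(x-t)g(t)\md t,\qquad x\in[-r,r],
\]
maps $L^2[-1,1]$ to $L^2[-r,r]$. Its matrix $R$ is defined by $\mF_f[P_n](x)=\sum_mR_{m,n}P_m(x/r)$, where $P_n$ is the Legendre polynomial of degree $n$. With
\[
\alpha=\frac{r}{r+1},\qquad \beta=\frac1{r+1},\qquad p(z)=f((r+1)z),
\]
we have
\begin{equation}\label{entries}
R_{m,n}=(-1)^n\left(m+\tfrac12\right)A_{m,n},\qquad
A_{m,n}=\int_{-1}^1\int_{-1}^1p(\alpha x+\beta t)P_m(x)P_n(t)\md x\md t .
\end{equation}
It is shown in \cite{ldx} that $R_{m,n}=0$ for $m+n>M$, and the remaining triangle is computed there by a four-term recurrence. By \eqref{entries}, each entry with $m+n=M$ is a nonzero multiple of the coefficient of $x^M$ in $f$. Hence the rank is exactly $M+1$ when $\deg f=M$, in agreement with Rochberg's form of Kronecker's theorem \cite{roc}.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mF_f$. They are those of $\sqrt r\,D^{1/2}RD^{-1/2}$, where $D=\diag(1/(2m+1))$. The numerical rank at tolerance $\eps$ is
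\[
\rank_\eps\mF_f=\#\{k:\sigma_k>\eps\sigma_1\}.
\]
Since nothing is assumed about the decay of the Legendre coefficients of $f$, one might expect some kernel to fill the triangle and to have full numerical rank. No kernel does either when $M$ is large. The region that the significant entries can fill is the quarter ellipse
\begin{equation}\label{ellipse}
\frac{m^2}{\alpha}+\frac{n^2}{\beta}\le M^2,\qquad m,n\ge0 .
\end{equation}
Our main result is that, for fixed $r$ and $A>0$ and for $M^{-A}\le\eps\le1-M^{-A}$,
\begin{equation}\label{law}
\max_{\deg f\le M}\rank_\eps\mF_f=\nu M+\mO(\log^2M),\qquad
\nu=\frac2\pi\arccos\frac{\max(r,1)}{r+1}.
\end{equation}
The constant $\nu$ is the limiting proportion of the Chebyshev points of $[-(r+1),r+1]$ that lie outside both $[-1,1]$ and $[-r,r]$. It is largest at $r=1$, where it equals $2/3$.

We know of no earlier result on either question. The papers \cite{hale,ht,ldx,xl} establish exact sparsity patterns. Upper bounds for the singular values of analytic kernels were obtained by Little and Reade \cite{lr} from polynomial approximation and by Webb \cite{web} from rational interpolation at Zolotarev points; see also \cite{bt}. In our problem, discarding the rows or columns that miss \eqref{ellipse} gives the constant $1/\sqrt2$ at $r=1$, which is not sharp. To reach $\nu$ we combine Zolotarev points with points adapted to the growth of the kernel. The matching lower bound requires a separate construction. The form of \eqref{law}, a linear term with a logarithmic transition, recalls the theorem of Landau and Widom \cite{lw} and its nonasymptotic versions \cite{krd}. Those concern the sinc kernel, whereas \eqref{law} is an extremal statement about all kernels of a given degree. The ellipse \eqref{ellipse} is a weighted form of Trefethen's Euclidean degree \cite{tre}, and our upper bound for the entries adapts his argument. Other borrowed ideas are credited where they are used.

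The paper is organized as follows. Section~\ref{sec:entries} locates the significant entries of $R$. Section~\ref{sec:rank} proves \eqref{law}. Section~\ref{sec:examples} applies the results to eigenvalues, random kernels, and analytic kernels, and Section~\ref{sec:conclusion} concludes.

\section{Locating the significant entries}\label{sec:entries}
Define $G(z)\ge0$ by $\cosh G(z)=(|z-1|+|z+1|)/2$. The level curve $G=\tau$ is the Bernstein ellipse $z=\cosh(\tau+i\theta)$. We write $T_k$ for the Chebyshev polynomial of degree $k$ and begin with the classical facts that we need.

\begin{lemma}\label{lem:basic}
\textup{(a)} $|p(z)|\le\|f\|e^{MG(z)}$ for all $z\in\mathbb C$.

\textup{(b)} If $G(x)=\tau_1$ and $G(t)=\tau_2$, then
\[
G(\alpha x+\beta t)\le\Lambda(\tau_1,\tau_2):=\arcosh(\alpha\cosh\tau_1+\beta\cosh\tau_2).
\]
If $\tau_1$ and $\tau_2$ are positive and distinct, equality holds only at $(x,t)=\pm(\cosh\tau_1,\cosh\tau_2)$.

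\textup{(c)} For a polynomial $u$ and $\tau>0$,
\begin{equation}\label{contour}
\int_{-1}^1u(x)P_n(x)\md x=\frac{\gamma_n}{\pi}\int_{-\pi}^{\pi}u(\cosh w)e^{-nw}q_n(w)\md\theta,\qquad w=\tau+i\theta .
\end{equation}
Here $(2n+1)^{-1/2}\le\gamma_n\le1$, the function $q_n$ has period $\pi i$, and $|q_n|\le2$. As $n\to\infty$, $q_n(w)\to(1-e^{-2w})^{1/2}$ locally uniformly in $\re w>0$.
\end{lemma}
\begin{proof}
Part (a) is Bernstein's inequality. Part (b) is the triangle inequality for $\alpha(x\pm1)+\beta(t\pm1)$; compare \cite[Lemma 5.2]{tre}. Equality puts the distinct points $x$ and $t$ on a common ray from $1$ and on a common ray from $-1$, so they are real and of the same sign.

For (c), the integral on the left equals $\frac1{\pi i}\oint uQ_n\md z$, where $Q_n$ is the Legendre function of the second kind. By \cite[Chapter IV]{sze},
\[
Q_n(\cosh w)=2\gamma_ne^{-(n+1)w}\sum_{j\ge0}c_je^{-2jw},\qquad
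\gamma_n=\prod_{j=1}^n\frac{2j}{2j+1},\qquad c_j=\frac{(\frac12)_j(n+1)_j}{j!\,(n+\frac32)_j}.
\]
This gives \eqref{contour} with $q_n(w)=(1-e^{-2w})\sum_jc_je^{-2jw}$. The $c_j$ are positive and decrease from $c_0=1$, so $|q_n|\le2$. They tend to $(\frac12)_j/j!$ as $n\to\infty$, which gives the limit. The lower bound for $\gamma_n$ follows from $4j^2\ge(2j-1)(2j+1)$.
\end{proof}

The next theorem confines the significant entries to a neighborhood of \eqref{ellipse}.

\begin{theorem}[decay outside the ellipse]\label{thm:decay}
For every $f$ of degree at most $M$ and all $\tau_1,\tau_2\ge0$,
\begin{equation}\label{general}
|R_{m,n}|\le8(2m+1)\|f\|\exp\big(M\Lambda(\tau_1,\tau_2)-m\tau_1-n\tau_2\big).
\end{equation}
In particular, let $\kappa=(m^2/\alpha+n^2/\beta)^{1/2}$ and $\beta_0=\min(\alpha,\beta)$. If $\kappa>M$, then
\begin{equation}\label{airy}
|R_{m,n}|\le8(2m+1)\|f\|\exp\left(-\frac43\sqrt{\frac{2\beta_0}{\kappa}}\,(\kappa-M)^{3/2}\right).
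\end{equation}
\end{theorem}
\begin{proof}
Apply \eqref{contour} to both variables in \eqref{entries} and use parts (a) and (b) of Lemma~\ref{lem:basic}. This proves \eqref{general} for positive $\tau_i$, and for $\tau_i=0$ by continuity.

For $y>0$, put $y_1=ym/(\alpha\kappa)$, $y_2=yn/(\beta\kappa)$, and $\tau_i=2\arsinh y_i$. Then $\alpha y_1^2+\beta y_2^2=y^2$, so $\Lambda=2\arsinh y\le2y$ and $y_i^2\le y^2/\beta_0$. Since $\arsinh y_i\ge y_i-y_i^3/6$ and $my_1+ny_2=y\kappa$,
\[
m\tau_1+n\tau_2-M\Lambda\ge2y(\kappa-M)-\frac{\kappa y^3}{3\beta_0}.
\]
The choice $y^2=2\beta_0(\kappa-M)/\kappa$ gives \eqref{airy}.
\end{proof}

We now show that neither the ellipse nor the exponent in \eqref{general} can be improved.

\begin{theorem}[sharpness]\label{thm:sharp}
Fix $r$, and let $M\to\infty$ with $m/M\to\mu_1>0$ and $n/M\to\mu_2>0$, where $\mu_1+\mu_2<1$.

\textup{(a)} There are real kernels $f_M$ of degree at most $M$, independent of $m$ and $n$, such that $\|f_M\|=1$ and $\liminf M^3|R_{m,n}|>0$ whenever $\mu_1^2/\alpha+\mu_2^2/\beta<1$.

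\textup{(b)} If $\mu_1^2/\alpha+\mu_2^2/\beta>1$, then
\[
\lim\frac1M\log\max_{\deg f\le M,\ \|f\|=1}|R_{m,n}|
=\arsinh\frac1\eta-\mu_1\arsinh\frac{\mu_1}{\alpha\eta}-\mu_2\arsinh\frac{\mu_2}{\beta\eta}<0,
\]
where $\eta>0$ is given by
\begin{equation}\label{eta}
\eta^2=\frac{\big(1-(\mu_1+\mu_2)^2\big)\big(1-(\mu_1-\mu_2)^2\big)}{4(\beta\mu_1^2+\alpha\mu_2^2-\alpha\beta)}.
\end{equation}
\end{theorem}
\begin{proof}
(a) Let $\psi$ be a smooth radial function on $\mathbb R^4$ that is positive in the open unit ball and zero elsewhere. Set $\phi(\varrho)=\int\psi(\xi)e^{i\xi_1\varrho}\md\xi$. This is a real even Schwartz function whose Fourier transform is supported in $[-1,1]$. By Poisson summation,
\[
p(\cos\theta)=\sum_{l\in\mathbb Z}\phi(M(\theta+2\pi l))
\]
defines a polynomial of degree at most $M$. For $0\le\theta\le\pi$ it satisfies $|p(\cos\theta)|\le C(1+M\theta)^{-5}$ and $p(\cos\theta)=\phi(M\theta)+\mO(M^{-5})$.

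In \eqref{entries} put $x=\cos\theta_1$, $t=\cos\theta_2$, and $\alpha x+\beta t=\cos\theta$, so that
\[
\sin^2(\theta/2)=\alpha\sin^2(\theta_1/2)+\beta\sin^2(\theta_2/2).
\]
Let $\varrho_1=M\sqrt\alpha\,\theta_1$, $\varrho_2=M\sqrt\beta\,\theta_2$, and $\varrho=(\varrho_1^2+\varrho_2^2)^{1/2}$. Then $M\theta\ge2\varrho/\pi$, and $M\theta\to\varrho$ for fixed $\varrho_1,\varrho_2$. The Mehler--Heine formula \cite[Theorem 8.1.1]{sze} says that $P_m(\cos(y/m))\to J_0(y)$ locally uniformly. As $|P_m|\le1$, dominated convergence gives
\[
\alpha\beta M^4A_{m,n}\to\int_0^\infty\!\!\int_0^\infty\phi(\varrho)\,J_0\Big(\frac{\mu_1\varrho_1}{\sqrt\alpha}\Big)J_0\Big(\frac{\mu_2\varrho_2}{\sqrt\beta}\Big)\varrho_1\varrho_2\md\varrho_1\md\varrho_2 .
\]
Using polar coordinates in each factor of $\mathbb R^4=\mathbb R^2\times\mathbb R^2$, we recognize the limit as
\[
\frac1{4\pi^2}\int_{\mathbb R^4}\phi(|y|)e^{-i\xi\cdot y}\md y=4\pi^2\psi(\xi),\qquad \xi=(\mu_1/\sqrt\alpha,\,0,\,\mu_2/\sqrt\beta,\,0).
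\]
This is positive if $|\xi|<1$. The polynomials $p$ are uniformly bounded on $[-1,1]$, so (a) follows on normalizing them.

(b) Expanding shows that \eqref{eta} is equivalent to
\[
(1-\mu_1^2-\mu_2^2+2\alpha\beta\eta^2)^2=4(\mu_1^2+\alpha^2\eta^2)(\mu_2^2+\beta^2\eta^2).
\]
The bracket on the left is positive, so $\sqrt{1+\eta^2}=\sqrt{\mu_1^2+\alpha^2\eta^2}+\sqrt{\mu_2^2+\beta^2\eta^2}$. Define $\tau_1,\tau_2>0$ by $\sinh\tau_1=\mu_1/(\alpha\eta)$ and $\sinh\tau_2=\mu_2/(\beta\eta)$. Then $\sinh\Lambda=1/\eta$ and $\nabla\Lambda=(\mu_1,\mu_2)^T$. The claimed limit is $\Lambda-\mu_1\tau_1-\mu_2\tau_2$, and \eqref{general} bounds the upper limit by this number.

We have $\tau_1\ne\tau_2$, since otherwise $\nabla\Lambda=(\alpha,\beta)^T$ and $\mu_1+\mu_2=1$. The Hessian of $\Lambda$ satisfies
\[
\sinh\Lambda\;\nabla^2\Lambda=\diag(\alpha\cosh\tau_1,\beta\cosh\tau_2)-\cosh\Lambda\;\nabla\Lambda\nabla\Lambda^T .
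\]
It is positive definite if and only if
\[
\alpha\frac{\sinh^2\tau_1}{\cosh\tau_1}+\beta\frac{\sinh^2\tau_2}{\cosh\tau_2}<\frac{\sinh^2\Lambda}{\cosh\Lambda},
\]
and this holds by the strict concavity of $c\mapsto c-1/c$.

For the lower limit take $p=T_k$, where $k\in\{M-1,M\}$ has the parity of $m+n$. Let $(\tau_1,\tau_2)$ now be the point defined as above from $(m/k,n/k)$; it converges to the previous one. With $w_i=\tau_i+i\theta_i$, \eqref{contour} gives
\[
A_{m,n}=\frac{\gamma_m\gamma_n}{\pi^2}\iint T_k(\alpha\cosh w_1+\beta\cosh w_2)e^{-mw_1-nw_2}q_m(w_1)q_n(w_2)\md\theta_1\md\theta_2 .
\]
The integrand is unchanged when $\pi$ is added to both angles. Put $E=e^{k\Lambda-m\tau_1-n\tau_2}$. By Lemma~\ref{lem:basic}(b) and compactness, the integrand is $\mO(Ee^{-ck})$ for some $c>0$ outside fixed neighborhoods of $(0,0)$ and $(\pi,\pi)$. Near $\theta=(0,0)$ it equals
\[
\tfrac12(1+o(1))\,E\,q_m(w_1)q_n(w_2)\exp\left(-\tfrac k2\,\theta^T\nabla^2\Lambda\,\theta+\mO(k|\theta|^3)\right).
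\]
Rescaling $\theta$ by $k^{-1/2}$ and using dominated convergence, we find that $kA_{m,n}/(\gamma_m\gamma_nE)$ has a positive limit. This proves the formula. Its value is negative by \eqref{airy}.
\end{proof}

\begin{corollary}[number of significant entries]\label{cor:count}
Fix $r$, and let $\eps=\eps_M$ satisfy $M^3\eps\to0$ and $\log(1/\eps)=o(M)$. The largest number of entries with $|R_{m,n}|>\eps\|f\|$, over all $f$ of degree at most $M$, is $\big(\frac{\pi\sqrt r}{4(r+1)}+o(1)\big)M^2$.
\end{corollary}
\begin{proof}
Nonzero entries have $\kappa\le M/\sqrt{\beta_0}$. By \eqref{airy}, the entries counted therefore have $\kappa\le M+\mO(M^{1/3}\log^{2/3}(M/\eps))=M+o(M)$. Conversely, Theorem~\ref{thm:sharp}(a) holds along every convergent sequence $(m/M,n/M)$, hence uniformly on compact subsets of the open quarter ellipse. The area of \eqref{ellipse} is $\frac\pi4\sqrt{\alpha\beta}\,M^2$.
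\end{proof}

The ellipse touches the antidiagonal $m+n=M$ only at $(\alpha M,\beta M)$. This point lies on the line $m=rn$, where the algorithm of \cite{ldx} changes its direction of recursion.

\section{Counting the significant singular values}\label{sec:rank}
Let $K_p:L^2[-\beta,\beta]\to L^2[-\alpha,\alpha]$ be the integral operator with kernel $p(x+t)$. A reflection and a rescaling give
\begin{equation}\label{scale}
\sigma_k=\sqrt{\frac{r}{\alpha\beta}}\;\sigma_k(K_p).
\end{equation}
Exchanging $\alpha$ and $\beta$ only transposes $K_p$. When we estimate $\sigma_k(K_p)$ we therefore assume that $\alpha\ge\beta$, and we put
\[
\theta_0=\arccos\alpha=\frac{\pi\nu}2\le\frac\pi3 .
\]

On polynomials of degree at most $M$, point evaluation in $L^2[-a,a]$ has norm at most $(M+1)/\sqrt{2a}$, as the Legendre expansion shows. We use this in both variables of $p(x+t)$, and in the other direction we bound $\sigma_1$ by the Hilbert--Schmidt norm. The result is
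\begin{equation}\label{norms}
\sigma_1\le2\sqrt r\,\|f\|\le(M+1)^2\sigma_1 .
\end{equation}

\subsection{A bound for every kernel}
A heuristic for the constant $\nu$ is that $p$ has local frequency at most $M/\sqrt{1-z^2}$ at $z$; see \cite{hua} for precise forms of this principle. Every function in the range of $K_p^T$ should then have local frequency at most $M/\sqrt{1-(\alpha+|t|)^2}$ at $t$, and the integral of this over $[-\beta,\beta]$ is $\pi\nu M$.

The proof uses Zolotarev's rational functions in the following form \cite[\S3]{bt}. For $0<s_0<1$ and $d\ge1$, there are $s_1,\dots,s_d\in[s_0,1]$ such that
\begin{equation}\label{zol}
\max_{s_0\le s\le1}|Z(s)|\le2\exp\left(-\frac{\pi^2d}{2\log(4/s_0)}\right),\qquad Z(s)=\prod_{i=1}^d\frac{s-s_i}{s+s_i}.
\end{equation}

\begin{theorem}[upper bound]\label{thm:upper}
For every $r>0$, every $f$ of degree at most $M$, and every integer $\ell\ge1$,
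\begin{equation}\label{upper}
\sigma_k\le8\sqrt r\,e^{-\ell}\|f\|\qquad\text{whenever}\qquad
k\ge\nu M+\frac{4\ell}{\pi^2}\log\left(4+\frac{136\,\nu M}{\ell}\right)+\ell+5 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\|f\|=1$. For a unit vector $v\in L^2[-\alpha,\alpha]$, consider the polynomial
\[
u(t)=\frac1{\sqrt{2\alpha}}\int_{-\alpha}^{\alpha}p(x+t)v(x)\md x .
\]
We shall impose fewer than $k$ linear conditions on $v$ that force $|u|\le4e^{-\ell}$ on $[-\beta,\beta]$. The min-max principle then gives $\sigma_k(K_p)\le8\sqrt{\alpha\beta}\,e^{-\ell}$, which is \eqref{upper} by \eqref{scale}.

The function $\cosh G(z)$ is convex and is even in $\re z$. Hence Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{growth}
|u(\pm t)|\le e^{MG(\alpha+t)},\qquad \re t\ge0 .
\end{equation}

First we control $u$ near the origin. For $\re t\ge0$, integrate $|\nabla G(z)|=|z^2-1|^{-1/2}$ along the segment from $\alpha$ to $\alpha+t$, on which $|z+1|\ge3/2$. This yields
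\[
G(\alpha+t)\le\sqrt{\frac23}\int_0^{|t|}\frac{\md y}{|\beta-y|^{1/2}}\le\sqrt{\frac23}\,(1+\sqrt2)\frac{|t|}{\sqrt\beta}\le\frac{2|t|}{\sqrt\beta}.
\]
Thus $|u|\le e^\ell$ on the circle $|t|=\ell\sqrt\beta/(2M)$. We require $u$ to vanish to order $\ell$ at $0$. Since $2e^2<15$, Schwarz's lemma gives
\begin{equation}\label{middle}
|u(t)|\le e^{-\ell},\qquad |t|\le t_0:=\frac{\ell\sqrt\beta}{15M}.
\end{equation}

Next we control $u$ on $[t_0,\beta]$. Put
\[
U(s)=u(\cos\nu\phi-\alpha),\qquad s=\cos\phi,\qquad |\re\phi|\le\pi/2 .
\]
Since $\cos\nu\phi$ is even in $\phi$, the function $U$ is analytic on the closed half-plane $\re s\ge0$. There $\re\cos\nu\phi\ge\alpha$ and $G(\cos\nu\phi)=\nu|\im\phi|$. With $j=\lceil\nu M/2\rceil$, \eqref{growth} gives $|U(s)|\le e^{2j|\im\phi|}$.

Take $Z$ from \eqref{zol} with $s_0=\ell/(\ell+34\nu M)$ and $d=\lceil2\ell\pi^{-2}\log(4/s_0)\rceil$, so that $|Z|\le2e^{-\ell}$ on $[s_0,1]$. We require $U$ to vanish, with multiplicity, at the $j+d$ zeros of $T_{2j}Z$ in the right half-plane. The quotient $U/(T_{2j}Z)$ is then analytic in $\re s\ge0$. It is bounded, because $T_{2j}(s)=\cos2j\phi$ and $Z(\infty)=1$. On the imaginary axis we have $|Z|=1$ and $|T_{2j}|=\cosh(2j\im\phi)$, so the quotient has modulus at most $2$. By the Phragm\'en--Lindel\"of principle the same bound holds in the half-plane. Consequently $|U|\le4e^{-\ell}$ on $[s_0,1]$.

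For $0\le\phi\le\pi/2$, the point $t=\cos\nu\phi-\alpha$ ranges over $[0,\beta]$ and satisfies
\[
t\le\nu\Big(\frac\pi2-\phi\Big)\sin\theta_0\le\frac{\pi\nu}2\,s\sqrt{2\beta}.
\]
Since $15\pi/\sqrt2<34$, the inequality $t\ge t_0$ implies $s\ge s_0$. So $|u|\le4e^{-\ell}$ on $[t_0,\beta]$. Another $j+d$ conditions do the same for $u(-t)$. Together with \eqref{middle}, this gives the required bound. The number of conditions is $\ell+2j+2d<k$.
\end{proof}

Taking $\ell=\lceil cM\rceil$ with $c$ small, we see that for every $\nu'>\nu$ there is $c>0$ such that, for all large $M$ and all $f$ of degree at most $M$,
\begin{equation}\label{expsmall}
\sigma_k\le8\sqrt r\,e^{-cM}\|f\|,\qquad k\ge\nu'M .
\end{equation}

\subsection{Kernels that attain the bound}
The proof above treats the functions $t\mapsto p(x+t)$ as unrelated, although they are all translates of one polynomial. Our second main theorem shows that little is lost by this.

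\begin{theorem}[flat singular values]\label{thm:lower}
For every $r>0$ there is a constant $C_r$ with the following property. For all $M\ge2$ and $0<\eps\le1/2$, there is a nonzero real even polynomial $f$ of degree at most $M$ such that
\[
\sigma_k\ge(1-\eps)\sigma_1\qquad\text{for all}\qquad k\le\nu M-C_r\log^2(M/\eps).
\]
\end{theorem}

The plan is to make $p$ negligible on $[-\alpha,\alpha]$, so that $K_p$ splits into two Hankel operators. We give these a unimodular symbol with a large winding number, a standard source of multiple singular values in Adamyan--Arov--Krein theory \cite{pel}. The task is to find such a symbol whose kernel is nearly a polynomial of degree $M$.

For $\xi\notin[-i,i]$ define, with the principal branch,
\[
w=\arsinh(1/\xi),\qquad H(\xi)=\xi\cosh w-w-\alpha\xi,\qquad \omega_0=1/\sin\theta_0>1 .
\]
The function $H$ is analytic off $[-i,i]$ and satisfies $H(\bar\xi)=\overline{H(\xi)}$. Direct calculation gives
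\begin{gather}
H'(\xi)=\sqrt{1+\xi^{-2}}-\alpha,\qquad H(\xi)=\beta\xi+\mO(1/\xi)\quad(\xi\to\infty),\label{Hprime}\\
H\Big(\frac{i}{\sin\theta}\Big)=i\Big(\theta+\frac{\cos\theta-\alpha}{\sin\theta}\Big),\qquad 0<\theta<\frac\pi2,\label{Haxis}
\end{gather}
where the square root has positive real part. The first lemma, a variant of Kapteyn's inequality for Bessel functions \cite[\S8.7]{wat}, explains the choice of $H$. Let $\Pi_M$ denote truncation of the Chebyshev series at degree $M$.

\begin{lemma}\label{lem:kapteyn}
If $\re\xi>0$ and $e_\xi(z)=e^{M\xi(z-\alpha)}$, then $\|e_\xi-\Pi_Me_\xi\|_{L^2[-1,1]}\le\sqrt{2\pi}\,|e^{MH(\xi)}|$.
\end{lemma}
\begin{proof}
We have $\re w>0$, and so $\re\coth w>0$. At $z=\cosh(w+i\theta)$ we have $\xi z=\coth w\cos\theta+i\sin\theta$. Hence $|e_\xi(z)|\le|e^{M(H(\xi)+w)}|$ on this ellipse. If $c_k$ are the Chebyshev coefficients of $e_\xi$, Parseval's identity in $\theta$ gives
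\[
\frac14\sum_{k>M}|c_k|^2e^{2k\re w}\le|e^{2M(H(\xi)+w)}|.
\]
The square of the norm to be estimated is at most $\frac\pi2\sum_{k>M}|c_k|^2$.
\end{proof}

\begin{lemma}\label{lem:paths}
There are polygonal paths $\Gamma_0$ and $\Gamma_1$ from $-i\omega_0$ to $i\omega_0$, depending only on $\alpha$, such that $\re H\le0$ on $\Gamma_0$ and $\re H\ge0$ on $\Gamma_1$. Both are symmetric about the real axis and lie in $\re\xi>0$ except for their endpoints. The first and last segments of $\Gamma_1$ are horizontal.
\end{lemma}
\begin{proof}
By \eqref{Haxis}, $\re H(i\omega_0)=0$. If $|\xi|\ge\omega_0$, then $\re(1+\xi^{-2})\ge\alpha^2$, and therefore $\re H'(\xi)\ge0$. So $\re H\ge0$ on the rays $y\pm i\omega_0$, $y\ge0$. By \eqref{Hprime}, $\re H>0$ on a vertical segment that joins these rays far enough to the right. This gives $\Gamma_1$.

Next, $H'(i\omega_0)=0$ and $H''(i\omega_0)=-i/(\alpha\omega_0^3)$. Hence
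\[
\re H(i\omega_0+(1-i)y)=-\frac{y^2}{\alpha\omega_0^3}+\mO(y^3)\le0,\qquad 0\le y\le y_0,
\]
for some $y_0\in(0,\omega_0)$. In the open first quadrant $\im\xi^{-2}<0$, so $\im H'<0$, and $\re H$ decreases as $\xi$ moves vertically downward. The upper half of $\Gamma_0$ consists of the segment from $i\omega_0$ to $i\omega_0+(1-i)y_0$ and the vertical segment from there to the real axis. The lower half is its reflection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Below, $C$ denotes constants that depend only on $\alpha$, and $\delta>0$ is a small number to be fixed at the end.

\emph{Step 1: the construction.} The paths meet the imaginary axis at nonzero angles. The part of $\Gamma_0\cup\Gamma_1$ in $\re\xi\ge\delta$ can therefore be covered by at most $C\log(1/\delta)$ discs $|\xi-a|\le\frac12\re a$, whose centers form a set symmetric about the real axis. On such a disc, $|\xi-a|/|\xi+\bar a|\le1/3$. Let $B$ be the product of the factors $(\xi-a)/(\xi+\bar a)$, each raised to the power $\lceil\log(1/\delta)\rceil$. Then $B$ is a Blaschke product of the right half-plane, of degree $d\le C\log^2(1/\delta)$, with $B(\infty)=1$. It satisfies
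\begin{equation}\label{Bsmall}
|B|\le\delta\ \text{ on }(\Gamma_0\cup\Gamma_1)\cap\{\re\xi\ge\delta\},\qquad \int_{\Gamma_0}|B(\xi)|\,|\mathrm d\xi|\le C\delta .
\end{equation}

Write $M\theta_0=\pi j+\vartheta$ with $j=\lfloor\nu M/2\rfloor$ and $0\le\vartheta<\pi$. Set
\[
\chi_0(\xi)=(-1)^j\,\frac{1-c\xi}{1+c\xi},\qquad c=\frac{\tan(\vartheta/2)}{\omega_0},\qquad \chi_1(\xi)=e^{-MH(\xi)} .
\]
Then $|\chi_0|\le1$ in the right half-plane. By \eqref{Haxis},
\begin{equation}\label{match}
\chi_0(\pm i\omega_0)=\chi_1(\pm i\omega_0)=e^{\mp iM\theta_0}.
\end{equation}
Define the entire function
\begin{equation}\label{Fdef}
F(z)=\frac{M}{2\pi i}\int_\Gamma B(\xi)\big(\chi_0(\xi)-\chi_1(\xi)\big)e^{M\xi(z-\alpha)}\md\xi .
\end{equation}
By Cauchy's theorem, $\Gamma$ may be either $\Gamma_0$ or $\Gamma_1$. By symmetry, $F$ is real on the real axis.

\emph{Step 2: $F$ is nearly a polynomial.} On $\Gamma_0$ we have $|\chi_0-\chi_1|\,|e^{MH}|\le2$. Lemma~\ref{lem:kapteyn} and \eqref{Bsmall} give
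\begin{equation}\label{nearpoly}
\|F-\Pi_MF\|_{L^2[-1,1]}\le CM\delta .
\end{equation}

\emph{Step 3: $F$ is small to the left of $\alpha$.} On $\Gamma_1$ we have $|\chi_0|,|\chi_1|\le1$. On its horizontal segments, $|\chi_1'|\le CM$ and $|\chi_0'|\le2c/(1+c^2\omega_0^2)\le1$. By \eqref{match}, $|\chi_0-\chi_1|\le CM\delta$ on the part of $\Gamma_1$ where $\re\xi\le\delta$. With \eqref{Bsmall}, this shows that $|B(\chi_0-\chi_1)|\le CM\delta$ on all of $\Gamma_1$. For real $z\le\alpha$ we obtain
\begin{equation}\label{tail}
|F(z)|\le CM^2\delta\int_{\Gamma_1}e^{-M(\alpha-z)\re\xi}\,|\mathrm d\xi|\le\frac{CM^2\delta}{1+M(\alpha-z)}\le\frac{CM^2\delta}{1-z}.
\end{equation}

\emph{Step 4: the Hankel operator.} Let $\mH$ be the operator on $L^2(0,\infty)$ with kernel $F(1-s-s')$. We claim that $\|\mH\|\le1$ and that $\mH$ is isometric on a subspace of dimension at least $j-d$.

On the imaginary axis define
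\[
\Phi(\xi)=B(\xi)e^{M\beta\xi}\cdot
\begin{cases}\chi_0(\xi),&|\xi|\le\omega_0,\\ \chi_1(\xi),&|\xi|\ge\omega_0 .\end{cases}
\]
By \eqref{Hprime}, \eqref{Haxis}, and \eqref{match}, $\Phi$ is continuous and unimodular, and $\Phi=1+\mO(1/\xi)$ at infinity for fixed $M$ and $\delta$. We use the Fourier transform in the form $\hat v(\xi)=\int v(s)e^{M\xi s}\md s$, $\xi\in i\mathbb R$. Multiplication of $\hat v$ by $\Phi$ defines a unitary operator $W$ on $L^2(\mathbb R)$. We have $Wv=v+h*v$, where $h\in L^2(\mathbb R)$ is given by
\[
h(s)=\frac M{2\pi i}\int_{-i\infty}^{i\infty}(\Phi(\xi)-1)e^{-M\xi s}\md\xi .
\]
Let $s>0$. By Cauchy's theorem, the part of this integral over $|\xi|\le\omega_0$ equals
\[
\int_{\Gamma_1}\big(Be^{M\beta\xi}\chi_0-1\big)e^{-M\xi s}\md\xi .
\]
Closing the contour in the right half-plane and using Jordan's lemma, we find that the part over $|\xi|\ge\omega_0$ equals
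\[
-\int_{\Gamma_1}\big(Be^{M\beta\xi}\chi_1-1\big)e^{-M\xi s}\md\xi .
\]
Comparison with \eqref{Fdef} gives $h(s)=F(1-s)$ for almost every $s>0$.

Let $E_\pm$ be the projections of $L^2(\mathbb R)$ onto $L^2(\mathbb R_\pm)$. Up to the reflection $s'\mapsto-s'$, we have shown that $\mH=E_+WE_-$. So $\|\mH\|\le1$, and $E_+WE_-$ is isometric on the null space of $E_-WE_-$ in $L^2(\mathbb R_-)$. Under the Fourier transform, $E_-WE_-$ is the Toeplitz operator with symbol $\Phi$ on the Hardy space of the right half-plane. A Toeplitz operator whose symbol is continuous and nonzero on the compactified boundary is Fredholm, with index equal to minus the winding number of the symbol \cite[Chapter 3]{pel}. The boundary of the right half-plane is oriented downward. The index is thus $1/(2\pi)$ times the increase of $\arg\Phi$ from $-i\infty$ to $i\infty$.

From $0$ to $i\omega_0$, the argument of $\Phi/B$ increases by $M\beta\omega_0-\vartheta=M\tan(\theta_0/2)-\vartheta$. At $\xi=i/\sin\theta$ with $0<\theta\le\theta_0$, \eqref{Haxis} gives $\Phi/B=e^{iM(\tan(\theta/2)-\theta)}$. So from $i\omega_0$ to $i\infty$ the argument increases by $M\theta_0-M\tan(\theta_0/2)$. The sum is $\pi j$, and the lower half of the axis contributes the same amount. The factor $B$ contributes $-2\pi d$. Hence the index is $j-d$, which proves the claim.

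\emph{Step 5: the kernel.} Let $\mH_0$ have the kernel $F(1-s-s')$ for $s+s'<\beta$ and zero otherwise. By \eqref{tail}, the kernel of $\mH-\mH_0$ is bounded by $CM^2\delta/(s+s')$. Hilbert's inequality gives $\|\mH-\mH_0\|\le CM^2\delta$.

Put $F_*(z)=F(|z|)$ for $\alpha<|z|\le1$ and $F_*(z)=0$ for $|z|\le\alpha$. On $[-\alpha,\alpha]\times[-\beta,\beta]$, the inequality $x+t>\alpha$ forces $t>0$ and $x>\alpha-\beta\ge0$. Similarly, $x+t<-\alpha$ forces $x,t<0$. With $s=\alpha-|x|$ and $s'=\beta-|t|$, the operator $K_{F_*}$ is therefore the orthogonal sum of two copies of $\mH_0$, apart from zero blocks.

Now take the real even polynomial
\[
p(z)=(\Pi_MF)(z)+(\Pi_MF)(-z).
\]
By \eqref{nearpoly} and \eqref{tail}, $\|p-F_*\|_{L^2[-1,1]}\le CM^2\delta$. A bound of the same form then holds for the Hilbert--Schmidt norm of $K_p-K_{F_*}$. It follows that
\[
\sigma_1(K_p)\le1+CM^2\delta,\qquad \sigma_k(K_p)\ge1-CM^2\delta\quad\text{for }k\le2(j-d).
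\]
Choose $\delta$ to be a small constant multiple of $\eps/M^2$, so that $CM^2\delta\le\eps/2$. Then $\sigma_k\ge(1-\eps)\sigma_1$ for $k\le2(j-d)$, and $2(j-d)\ge\nu M-C_r\log^2(M/\eps)$. If $j>d$, the polynomial $p$ is nonzero. If $j\le d$, the assertion is empty and $f=1$ will do.
\end{proof}

The two theorems combine to give \eqref{law}.

\begin{corollary}[maximal numerical rank]\label{cor:law}
Fix $r>0$ and $A>0$. As $M\to\infty$, uniformly for $M^{-A}\le\eps\le1-M^{-A}$,
\[
\max_{\deg f\le M}\rank_\eps\mF_f=\nu M+\mO(\log^2M).
\]
\end{corollary}
\begin{proof}
For the upper bound, use \eqref{norms} and Theorem~\ref{thm:upper} with $\ell=\lceil\log(4(M+1)^2/\eps)\rceil$. For the lower bound, use Theorem~\ref{thm:lower} with tolerance $M^{-A}/2$.
\end{proof}

\section{Examples and applications}\label{sec:examples}
We first evaluate the constants for some problems considered in \cite{ldx}, and then derive three consequences of Section~\ref{sec:rank}. The numbers below come from our formulas, not from experiments.

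\subsection{The size of the constants}
Table~\ref{tab} gives the limiting proportions for the four ratios used in the timing tests of \cite{ldx}. Both proportions are of order $r^{-1/2}$ for large $r$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
$r$&$1$&$2$&$10$&$100$\\
\hline
part of the triangle, $\pi\sqrt r/(2(r+1))$&0.785&0.740&0.452&0.156\\
part of the rank, $\nu$&0.667&0.535&0.274&0.090\\
\hline
\end{tabular}
\caption{The largest proportions that can be significant as $M\to\infty$ (Corollaries~\ref{cor:count} and \ref{cor:law}).}\label{tab}
\end{table}

Theorem~\ref{thm:upper} is informative at practical sizes. The Weierstrass example of \cite{ldx} has $M=2000$ and $r\approx10.06$, so $\nu M\approx546$. With $\ell=36$, \eqref{upper} gives $\sigma_{700}<6\times10^{-15}\|f\|$. This holds for every kernel of degree $2000$, although the exact rank is $2001$.

\subsection{Eigenvalues}
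When $r=1$, the operator acts on $L^2[-1,1]$. If $\deg f=M$, then $R$ is invertible, so there are $M+1$ nonzero eigenvalues, counted with algebraic multiplicity. We list the eigenvalues as $|\lambda_1|\ge|\lambda_2|\ge\cdots$. No normality is assumed in part (a) below.

\begin{corollary}[two-thirds law]
Let $r=1$.

\textup{(a)} For each $\mu>2/3$ there is $c>0$ such that, for all large $M$ and every $f$ of degree at most $M$, $|\lambda_k|\le8e^{-cM}\|f\|$ for $k\ge\mu M$.

\textup{(b)} For all $M\ge2$ and $0<\eps\le1/2$, there is a real even $f$ of degree at most $M$ with $|\lambda_1|=1$ and $|\lambda_k|\ge1-\eps$ for $k\le\frac23M-C_1\log^2(M/\eps)$.
\end{corollary}
\begin{proof}
Choose $\nu'\in(2/3,\mu)$. Weyl's inequality, \eqref{norms}, and \eqref{expsmall} give
\[
|\lambda_k|^k\le\sigma_1\cdots\sigma_k\le(8\|f\|)^ke^{-cM(k-\nu'M)}.
\]
Since $k-\nu'M\ge(1-\nu'/\mu)k$, part (a) follows with a smaller $c$. For (b), the kernel of Theorem~\ref{thm:lower} makes $\mF_f$ self-adjoint, so $|\lambda_k|=\sigma_k$.
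\end{proof}

\subsection{Random kernels}
The timing tests in \cite{ldx} use random Legendre coefficients. For Gaussian coefficients and small tolerances, the proportion $\nu$ is typical as well as extremal.

\begin{corollary}[Gaussian kernels]
Fix $r$, and let $f(x)=\sum_{m=0}^Ma_mP_m(x/(r+1))$ with independent standard normal $a_m$. If $\eps=\eps_M$ satisfies $\log(1/\eps)/\log M\to\infty$ and $\log(1/\eps)=o(M)$, then $M^{-1}\rank_\eps\mF_f\to\nu$ in probability.
\end{corollary}
\begin{proof}
The upper bound follows as in Corollary~\ref{cor:law}, since $\ell=o(M)$.

For the lower bound, let $f_0$ be the kernel of Theorem~\ref{thm:lower} for tolerance $1/2$, scaled so that its Legendre coefficients form a unit vector. Then $\|f_0\|\ge(2M+1)^{-1/2}$. For $k=\lfloor\nu M-C_r\log^2(2M)\rfloor$, \eqref{norms} gives
\[
\sigma_k(\mF_{f_0})\ge\frac{\sqrt r}{(M+1)^2\sqrt{2M+1}} .
\]
Write $f=Xf_0+f_1$, where $X$ is standard normal and independent of $f_1$. Compress $\mF_f$ to the first $k$ left and right singular vectors of $\mF_{f_0}$. The determinant of the compression has modulus at most $\sigma_1\cdots\sigma_k$. It equals $q(X)\prod_{i\le k}\sigma_i(\mF_{f_0})$, where $q$ is a monic polynomial of degree $k$ determined by $f_1$.

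By P\'olya's theorem \cite{pol}, the set of real $X$ with $|q(X)|\le y^k$ has measure at most $4y$. So $|q(X)|>M^{-k}$ with probability at least $1-2/M$. By Markov's inequality, $\sigma_1\le2\sqrt r\sum|a_m|\le2\sqrt r\,M(M+1)$ with probability at least $1-1/M$. When both events occur,
\[
\prod_{i\le k}\frac{\sigma_i}{\sigma_1}\ge(M+1)^{-7k}.
\]
At most $7k\log(M+1)/\log(1/\eps)=o(M)$ of these factors can then be less than or equal to $\eps$.
\end{proof}

\subsection{Analytic kernels}
Our last application concerns kernels that are not polynomials. For $\tau>0$, let $S_k(\tau)$ be the supremum of $\sigma_k$ over all $f$ such that $f((r+1)z)$ is analytic and bounded by $1$ in the ellipse $G(z)<\tau$.

\begin{corollary}[worst-case rate]
For all $r>0$ and $\tau>0$,
\[
\frac{\tau}{\nu+\tau+4\pi^{-2}\tau\log(4+136\nu/\tau)}
\le\liminf_{k\to\infty}\frac{-\log S_k(\tau)}{k}
\le\limsup_{k\to\infty}\frac{-\log S_k(\tau)}{k}\le\frac\tau\nu .
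\]
\end{corollary}
\begin{proof}
The Chebyshev truncation of $f$ at degree $M$ has error $\mO(e^{-\tau M})$, uniformly over the class \cite[Theorem 8.2]{atap}. Apply Theorem~\ref{thm:upper} to this truncation with $\ell=\lceil\tau M\rceil$, taking $M$ as large as \eqref{upper} permits for the given $k$. Then $S_k(\tau)=\mO(e^{-\tau M})$, which gives the first inequality.

For the last one, let $f_0$ be the kernel of Theorem~\ref{thm:lower} for tolerance $1/2$, with $\|f_0\|=1$. Choose $M=k/\nu+\mO(\log^2k)$ so that the theorem covers the index $k$. By Lemma~\ref{lem:basic}(a), $e^{-\tau M}f_0$ belongs to the class. By \eqref{norms}, $S_k(\tau)\ge\sqrt r\,(M+1)^{-2}e^{-\tau M}$.
\end{proof}

The two outer bounds are asymptotically equal as $\tau\to0$. For $r=1$ the worst-case rate is thus $(3/2+o(1))\tau$. The Little--Reade argument \cite{lr} uses the largest Bernstein ellipse in the variable $t$, whose parameter $\tau'$ satisfies $\Lambda(0,\tau')=\tau$. It gives only $(\sqrt2+o(1))\tau$.

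\section{Conclusion}\label{sec:conclusion}
For a fixed interval ratio and large degree $M$, a Fredholm convolution matrix is numerically smaller than its exact structure indicates, whatever the polynomial kernel. Its significant entries lie asymptotically in a quarter ellipse, and its numerical rank at polynomially small tolerances is at most $\nu M+\mO(\log^2M)$. The ellipse and the constant $\nu$ are both best possible.

Two questions are left open. We have not determined the second term in \eqref{law}. Nor have we found the exact exponential size of the singular values with $k/M$ between $\nu$ and $1$, for which Theorem~\ref{thm:upper} gives only an upper bound.

\end{document}
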